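# Convergence of Synchronous Splitting Iterations for All Monotone Nonlinearities Is Undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which triangular splittings of $A$ give an iteration for $Ax+\Phi(x)\ni b$ that converges for every diagonal maximal monotone $\Phi$. For the synchronous iteration no algorithm can answer this question, even for one splitting of a P-matrix or two splittings of an M-matrix. Consequently, absolute stability of discrete-time Lur'e systems with several time-invariant, slope-restricted nonlinearities is undecidable. For the asynchronous iteration, with arbitrary admissible delays, varying weights and starting histories, we give a finite necessary and sufficient condition. Testing it is coNP-complete already for one regular splitting of an M-matrix.

## 1. MULTISPLITTING AND ABSOLUTE CONVERGENCE

Let $A\in\mathscr R^{N\times N}$, and consider

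$$Ax+\Phi(x)\ni b,\qquad \Phi(x)=\Phi_1(x_1)\times\cdots\times\Phi_N(x_N),\tag{1.1}$$

where each $\Phi_n$ is a maximal monotone graph in $\mathscr R^2$. Denote this class of mappings by $\mathscr M$. It contains the continuous diagonal isotone mappings that arise from semilinear elliptic equations, and also the constraints of obstacle problems.

Let $A=M_l-N_l$, $l=1,\dots,L$, where each $M_l$ is triangular with positive diagonal. Then

$$T_l(x)=(M_l+\Phi)^{-1}(N_lx+b)\tag{1.2}$$

is computed by solving $N$ scalar problems in succession. Given nonnegative diagonal matrices $E_l$ with sum $I$, the *synchronous multisplitting iteration* [8, 11, 17] is

$$x^{k+1}=\sum_{l=1}^LE_lT_l(x^k).\tag{1.3}$$

We call it *absolutely convergent* if $x^k\to x^*$ for every $\Phi\in\mathscr M$, every $b$, every solution $x^*$ of (1.1), and every $x^0$.

A recurring aim in this subject is to deduce convergence from the linear data alone. Examples are the theory of nonlinear Jacobi and Gauss–Seidel iterations [12], its parallel form [17], and recent Schwarz estimates that do not depend on the nonlinearity [14]. Su [16], extending the asynchronous model of Bru, Elsner, and Neumann [4], states a broad result of this kind. His Theorem 7 asserts global convergence for every continuous diagonal isotone $\Phi$ when $A$ is an M-matrix and the triangular splittings are weakly regular, that is, $M_l^{-1}\ge0$ and $M_l^{-1}N_l\ge0$.

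These hypotheses do not suffice. Take $L=1$, $b=0$, $\Phi(x)=(0,x_2^3,0)^T$, and

$$M_1=\begin{pmatrix}1&0&0\\-1&1&0\\1&-1&1\end{pmatrix},\qquad N_1=\begin{pmatrix}0&0&2/3\\0&0&0\\1&0&0\end{pmatrix}.$$

Then $A=M_1-N_1$ is a nonsingular M-matrix. The splitting is even regular, since $M_1^{-1}\ge0$ and $N_1\ge0$, and we have $\Phi'(0)=0$. Nevertheless, $T_1$ interchanges the two vectors $\pm(2,1,-3)^T$. The argument in [16] is valid if, in addition, each $M_l$ is an M-matrix and $N_l\ge0$.

This raises the question of the exact condition on the splittings. We show that for (1.3) there is no exact condition that an algorithm can test. Under arbitrary delays and varying weights, by contrast, there is one.

In control theory the corresponding question is the Lur'e problem of absolute stability. Sufficient conditions are classical [13], and it is known that testing linear $\Phi$ is not enough [9, 15]. The closest impossibility results concern two other problems. Kozyakin [10] and Blondel and Tsitsiklis [3] treat linear systems whose coefficients may change at every step. Blondel, Bournez, Koiran, and Tsitsiklis [2] treat one prescribed nonlinearity. We know of no earlier undecidability result in which the nonlinearity is fixed in time but arbitrary.

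Our proof reduces from [2]. The difficulty is that every component has its own unknown function, and none of these functions need perform the operation we want. We construct an iteration that tests its own nonlinearities: its amplitude can persist only if they simulate a prescribed saturated system.

Section 2 proves the undecidability theorem. Section 3 applies it to Lur'e systems and then treats the asynchronous iteration.

## 2. UNDECIDABILITY OF ABSOLUTE CONVERGENCE

After a translation we may assume that $x^*=0$, $b=0$, and $0\in\Phi(0)$. In this section all $M_l$ have unit diagonal. Thus $\Phi_n$ enters only through its resolvent $(1+\Phi_n)^{-1}$, which ranges over the set

$$\mathscr J=\{J:\mathscr R\to\mathscr R\mid J(0)=0,\ \ 0\le J(s)-J(t)\le s-t\text{ for }s\ge t\}.$$

We use two facts about $J\in\mathscr J$ repeatedly. If $J(a)=a$, then $J$ is the identity between $0$ and $a$. If $J(a)=0$, then $J$ vanishes between $0$ and $a$. The set $\mathscr J$ is invariant under $J\mapsto J(a\,\cdot)/a$ for $a\ne0$, so trajectories may be rescaled or changed in sign.

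**THEOREM 1.** *No algorithm decides, from rational $M_l,N_l,E_l$ of arbitrary order, whether* (1.3) *is absolutely convergent. This remains true under either of the following restrictions:*

(a) *$L=1$, $M_1$ is unit lower triangular, and $A$ is a P-matrix (all principal minors are positive);*

(b) *$L=2$, $M_1$ is unit lower triangular, $M_2$ is unit upper triangular, and $A$ is a nonsingular M-matrix.*

*In both cases it is also undecidable whether there exist $C_0$ and $q<1$, independent of $\Phi$, such that*

$$\|x^k-x^*\|\le C_0q^k\|x^0-x^*\|\tag{2.1}$$

*for all continuous diagonal isotone $\Phi$ and all $b,x^*,x^0,k$.*

Put $\sigma(t)=\max\{-1,\min\{1,t\}\}$, applied componentwise to vectors. We use the following theorem of [2]: *it is undecidable, for a rational square matrix $W$, whether the origin is globally asymptotically stable for*

$$\xi^{j+1}=\sigma(W\xi^j).\tag{2.2}$$

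Four lemmas precede the proof of Theorem 1.

**LEMMA 2.** *For unit triangular $M_l$, absolute convergence is equivalent to the existence of the uniform estimate* (2.1).

*Proof.* Write one step as $T_J$, with $J\in\mathscr J^N$. The set $\mathscr J$ is compact under locally uniform convergence. The vector $T_J(x)$ is continuous in $(J,x)$, and $\|T_J(x)\|\le\Lambda\|x\|$ with $\Lambda\ge1$ independent of $J$.

Assume absolute convergence. Each pair $(J,x)$ with $\|x\|=1$ has a neighborhood on which $\|T_J^k(x)\|<1/2$ for some fixed $k$. By compactness these $k$ can be bounded by one number $K$. By scaling, the norm of any iterate is halved within $K$ further steps, and it grows by at most $\Lambda^K$ meanwhile. This gives (2.1).

Conversely, for $0<\varepsilon\le1$ the function $(1-\varepsilon)J_n+\varepsilon\,\mathrm{id}$ is the resolvent of a continuous isotone function. Letting $\varepsilon\to0$ extends (2.1) to all of $\mathscr M$. ∎

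We describe splittings as *circuits*. The components of $x$ are of two kinds, *wires* and *relays*, and $w(k)$ denotes the value of component $w$ at time $k$. Each wire is the output of one gate of the following types:

$$\begin{aligned}
\text{delay:}\quad&w(k)=J\big(u(k-1)\big);\\
\text{mean:}\quad&w(k)=J\Big(\sum_i\theta_iu_i(k)\Big),&&\theta_i>0\text{ rational},\ \sum_i\theta_i=1;\\
\text{selector:}\quad&w(k)=J\big(u'(k)+g(k)\big),&&g(k)=\varphi\big(u(k)-u'(k)\big);\\
\text{splicer:}\quad&w(k)=J\big(u(k)-g(k)+g(k-1)\big),&&g(k)=\varphi\big(u(k)\big).
\end{aligned}$$

The inputs $u,u',u_i$ are wires or negatives of wires, and $g$ is a relay private to its gate. Every gate has its own arbitrary $J,\varphi\in\mathscr J$.

Every directed cycle will contain a delay. We can therefore number the components so that inputs used at the same time come earlier. The circuit then reads

$$x^k=J(Cx^k+Gx^{k-1}),\qquad J\in\mathscr J^N,\tag{2.3}$$

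with $C$ strictly lower triangular. This is (1.3) for $L=1$, $M_1=I-C$, and $N_1=G$.

In a selector, the argument of $J$ lies between $u(k)$ and $u'(k)$, and it is nondecreasing and 1-Lipschitz in $u(k)$. In a splicer, it lies between $u(k)$ and $u(k-1)$. Hence *no gate increases the largest modulus of its inputs*. If the inputs lie in $[-1,1]$ and the output is $\pm1$, then some input has that value. For a mean, all inputs have that value.

Each gate also has an *intended* behavior. The intended $J$ is the identity. A selector written $\max(u,u')$ or $\min(u,u')$ has intended $\varphi(t)=\max\{t,0\}$ or $\min\{t,0\}$, respectively. A splicer has intended $\varphi(t)=\min\{t,0\}$. This notation places no restriction on the actual functions.

Times $5j,\dots,5j+4$ form a *frame*, and the residues modulo 5 are its *slots*. We list the values of a wire in slots $0,\dots,4$ as a 5-tuple.

Our circuit contains a *clock* wire $v$. It is the output of a mean with equal weights, whose inputs we call *terms*. Let $v_1,\dots,v_5$ be successive delays of $v$. Let

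$$p_0=\min(-v_1,-v_3),$$

and let $p_1,\dots,p_6$ be successive delays of $p_0$. The first three terms are

$$v_5,\qquad c_1=\min(-v_2,-v_3),\qquad c_2=\max(p_5,p_6).$$

Further terms will be added below. Put

$$c=(1,1,-1,-1,-1).$$

If $v$ always has frame $c$ and the gates behave as intended, then $p_0=(1,-1,-1,-1,-1)$ and all three terms have frame $c$.

A *run* is a solution of (2.3) for all integers $k$, with some fixed $J$. It is *tight* if all wires remain in $[-1,1]$ and $|v(k)|=1$ for some $k$. "At early times" means for all sufficiently negative $k$.

**LEMMA 3.** *Consider a tight run, with any further terms. After a time shift and possibly a change of sign, the following hold at early times. The clock and all its terms have frame $c$. For $0\le i\le4$, the wire $p_i$ equals $1$ in slot $i$ and $-1$ in the other slots.*

*Proof.* If $|v(k)|=1$, every term equals $v(k)$. Following $v_5$ backward, we find that $v(k-5)=v(k)$ and that the five delays transmit this value unchanged. At early times, therefore, each slot is either *full*, with the same value $\pm1$ in every frame, or *slack*, with $|v|<1$ in every frame. At least one slot is full. The delays reproduce full values and keep slack values in $(-1,1)$.

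Arrange the slots on a circle in the order $0,2,4,1,3$. Slot $t$ has left neighbor $t-2$ and right neighbor $t-3$. Let $k$ be a time in a full slot, and put $\lambda=v_2(k)$ and $\rho=v_3(k)$. The term $c_1$ gives

$$-\rho+\varphi(\rho-\lambda)=v(k).\tag{2.4}$$

The left side lies between $-\lambda$ and $-\rho$. So every full slot has a full neighbor of the opposite sign.

*Step 1. There is no slack slot.* Suppose otherwise, and choose a full slot whose left neighbor is slack. After a change of sign, its value is $-1$. Its right neighbor is then $1$, and (2.4) gives $\varphi(1-\lambda)=0$ with $1-\lambda>0$. Thus $\varphi(t)<t$ for all $t>0$.

It follows that every slot with value $1$ has right neighbor $-1$. For if $\rho>-1$ at such a slot, then $\lambda=-1$, and (2.4) would give $\varphi(\rho+1)=\rho+1$.

Four consecutive slots on the circle are therefore slack, $-1$, $1$, $-1$. The fifth lies between $-1$ on its left and a slack slot on its right, so it can be neither $1$ nor $-1$. After a time shift,

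$$v=(1,*,-1,-1,*),$$

where $*$ denotes values in $(-1,1)$.

In slot 2 both inputs of $p_0$ lie in $(-1,1)$, so $p_0$ does too. But $c_2=-1$ in slots 2 and 3. Hence $p_0=-1$ in slots 1 and 3, where its inputs are $(-1,1)$ and $(1,-1)$. Its relay function $\psi$ thus satisfies $\psi(-2)=-2$ and $\psi(2)=0$. So this selector really takes the minimum before applying $J$. Its inputs in slots 0 and 4 are $(*,1)$ and $(1,*)$, so $p_0<1$ in both slots. This contradicts $c_2=1$ in slot 0.

*Step 2. The clock has frame $c$.* All slots are full. Since five is odd, two neighbors on the circle agree, and after a change of sign both are $-1$. Their outer neighbors must be $1$, and then the remaining slot must be $-1$. The two slots with value $1$ differ by 4 modulo 5. Thus $v$ has frame $c$ after a shift, and so does every term.

*Step 3. The wires $p_i$.* The inputs of $p_0$ are now $(1,1)$ in slot 0, $(-1,1)$ in slots 1 and 2, and $(1,-1)$ in slots 3 and 4. Hence $p_0=(\gamma,\alpha,\alpha,\beta,\beta)$ for some $\alpha,\beta,\gamma$. The values of $c_2$ in slots 2, 4, and 0 force $\alpha=-1$, $\beta=-1$, and $\gamma=1$. Finally, $c_2$ takes both values $\pm1$, so $p_5$ does too. Each delay from $p_0$ to $p_5$ therefore fixes $\pm1$. ∎

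From now on tight runs are normalized as in Lemma 3.

**LEMMA 4.** *Let $e$ be a wire and let $t\ne t'$ be slots. One can add a subcircuit, called a probe, whose output is a new term with the following properties.*

(i) *Suppose that $v$ has frame $c$, the gates behave as intended, and $|e|\le1$. If $e$ always equals $1$ in slot $t$ and $-1$ in slot $t'$, then the new term has frame $c$.*

(ii) *In every tight run, $e$ equals $1$ in slot $t$ and $-1$ in slot $t'$ at early times.*

*Proof.* Choose a cyclic shift $c'$ of $c$ with $c'_t=1$ and $c'_{t'}=-1$. Pass $e$ through three successive selectors, one for each slot $i\notin\{t,t'\}$. Use $\max(\,\cdot\,,p_i)$ if $c'_i=1$, and $\min(\,\cdot\,,-p_i)$ otherwise. The intended output is $c'$. Delay it to align it with $c$, and use the result as a term. This gives (i).

In a tight run the term has frame $c$ at early times, so the last selector has frame $c'$. The second input of each selector is the same in slots $t$ and $t'$. In these two slots, therefore, the chain applies the same nondecreasing 1-Lipschitz function to $e$. The output in slot $t$ exceeds that in slot $t'$ by 2. Since $|e|\le1$, (ii) follows. ∎

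We now add *data wires*. For each of them we *declare* the value $1$ in some slots and $-1$ in some others, at least one of each, and attach a probe for every such pair. In a tight run the declared values are correct at early times. In particular, the function $J$ of every data wire is the identity on $[-1,1]$. In the frames displayed below, the entries written as $1$ or $-1$ are the declared ones.

For $s\in[-1,1]$, the *word* $s$ is the frame

$$(1,-1,s,-1,-1).$$

Call a subcircuit of data wires *faithful* if, given the stated inputs, it produces the stated frames in each of two situations: when $v$ has frame $c$ and the gates behave as intended, and at early times in every tight run.

**LEMMA 5.**

(a) *For every rational affine function $\ell$, one can construct a faithful subcircuit that takes words $s_1,\dots,s_r$ to the word $\frac18\sigma(\ell(s))$ a fixed positive number of frames later. Its last gate is a mean that gives total weight $1/8$ to wires computed from $v$ alone.*

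(b) *There is a test subcircuit with one input word $s$. With intended behavior, its declarations are met if $s\ge0$. In every tight run, $s\ge0$ at early times.*

*Proof. Step 1. Overwriting a slot.* Suppose that $e$ has declared values of both signs outside slot $i$. We overwrite slot $i$ by $-1$ using $\min(e,-p_i)$, and keep the other declarations. In a slot other than $i$ where $e=-1$, the inputs are $(-1,1)$ and the output is declared to be $-1$. This forces $\varphi(-2)=-2$. The selector therefore reproduces $e$ in every slot other than $i$, and it is faithful. In the same way $\max(e,p_i)$ faithfully overwrites slot $i$ by $1$.

Every fixed frame of signs containing both signs can be built from the $p_i$ by maxima, with all slots declared. In particular, we have the constant words $\pm1$.

*Step 2. Linear operations.* Means and delays of data wires are faithful, since their $J$ is the identity. The negative of the word $s$ is $(-1,1,-s,1,1)$. Overwrite slots 3 and 4 by $-1$, then slot 0 by $1$, and then slot 1 by $-1$. The result is the word $-s$.

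We can thus form $a_0+\sum_{i\ge1}a_is_i$ whenever the $a_i$ are rational and $\sum_{i\ge0}|a_i|\le1$. The weight $1-\sum_{i\ge1}|a_i|$ is divided between the two constant words. Five delays postpone a word by one frame, and we use them to align inputs.

*Step 3. The splicer.* On the input $(0,1,a,a',-1)$, the intended output of a splicer is

$$\big(-1,\ 1,\ \max\{a,0\},\ \min\{a,0\}+\max\{a',0\},\ \min\{a',0\}\big).\tag{2.5}$$

For an arbitrary relay function, the first two entries are $\varphi(-1)$ and $1-\varphi(1)$. Their declared values force $\varphi(-1)=-1$ and $\varphi(1)=0$. Hence $\varphi(t)=\min\{t,0\}$ on $[-1,1]$, and the splicer is faithful.

*Step 4. Amplification.* Let $e$ carry the word $s$. Its delay is $e'=(-1,1,-1,s,-1)$. Put

$$h=\max(e,e')=(1,1,s,s,-1).$$

Slots 0 and 1 force $\varphi(2)=2$ and $\varphi(-2)=0$, so this selector is faithful. Let $h'$ be $h$ with slot 0 overwritten by $-1$. Form the mean

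$$\tfrac12h+\tfrac14h'+\tfrac14(-1,1,-1,1,-1)=\Big(0,\ 1,\ \frac{3s-1}4,\ \frac{3s+1}4,\ -1\Big)$$

and apply a splicer. By (2.5), slot 3 now holds

$$f(s)=\tfrac34s+\tfrac14\sigma(3s).$$

Overwrite slots 2 and 4 by $-1$, and delay four times. We obtain the word $f(s)$, one frame after the input. The function $f$ maps $[-1,1]$ increasingly onto itself, and $f(s)=3s/2$ for $|s|\le1/3$.

*Step 5. Proof of* (a). Choose $m$ so large that $(2/3)^m\ell/3$ can be formed by Step 2. Apply $f$ to it $m$ times, and call the result $s'$. If $|\ell|\le1$, then $s'=\ell/3$. By monotonicity, $\sigma(3s')=\sigma(\ell)$ in all cases. Finally form

$$\tfrac12f(s')-\tfrac38s'=\tfrac18\sigma(\ell).$$

This mean gives weight $1/8$ to the constant words.

*Step 6. Proof of* (b). In the word $s$, overwrite slots 1 and 3 by $1$ to get $(1,1,s,1,-1)$. Overwrite slot 0 by $-1$ to get $(-1,1,s,1,-1)$. Apply a splicer to the mean $(0,1,s,1,-1)$ of these two wires. Slot 3 of the output is $1+\min\{s,0\}$. We declare it to be $1$. ∎

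*Proof of Theorem 1.* By Lemma 2 it suffices to treat absolute convergence.

*Step 1. The reduction.* Let $W$ be a rational $d\times d$ matrix. The condition $\rho(W)<1$ is decidable, and it is necessary for asymptotic stability of (2.2), so assume it. Compute $m\ge1$ with $\|W^m\|_1\le1/2$, and put

$$\delta=\Big(\max_{0\le j<m}\|W^j\|_1\Big)^{-1},\qquad \mathscr K=\{\xi\in[-1,1]^d\mid\|\xi\|_1\ge\delta\}.$$

An orbit of (2.2) that reaches $\|\xi\|_1<\delta$ is linear from then on and tends to zero. Hence (2.2) is globally asymptotically stable if and only if no infinite orbit stays in $\mathscr K$.

Introduce data wires $z_1,\dots,z_d$ carrying words, and call them *registers*. Let $\xi(j)$ be eight times the vector of their values in slot 2 of frame $j$. Let $z_i$ be the output of the subcircuit of Lemma 5(a) for $\ell=8(Wz)_i$. Delay the inputs so that all $d$ subcircuits take the same number $D$ of frames. They compute

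$$\xi(j+D)=\sigma(W\xi(j)).\tag{2.6}$$

For $|t|\le1$ we have $|t|=\sigma(t-1)+\sigma(-t-1)+2$. We can therefore also compute a positive multiple of $\|\xi\|_1-\delta$ as a word. Feed it to the test of Lemma 5(b). This completes the circuit, which is constructed effectively from $W$.

We show that it is absolutely convergent if and only if no infinite orbit stays in $\mathscr K$.

*Step 2. An orbit in $\mathscr K$ prevents convergence.* By compactness, such an orbit yields a two-sided orbit $(\xi^j)$ in $\mathscr K$. Give all gates their intended functions, give $v$ the frame $c$, and put $\xi(j)=\xi^{\lfloor j/D\rfloor}$. Every cycle passes through $v$ or a register, so these choices determine all the other components.

The register equations hold by (2.6), and all declarations are met. By Lemma 4(i) every term has frame $c$, so the equation for $v$ holds too. We have a run with $|v(k)|=1$ for all $k$.

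*Step 3. Failure of convergence gives an orbit in $\mathscr K$.* Suppose that some forward trajectory does not tend to zero. After the first step, the largest modulus of the wires is nonincreasing. The trajectory is thus bounded, and a limit of its time shifts is a nonzero bounded run.

In this run let $S>0$ be the supremum of the moduli of all wires at all times, and let $V=\sup_k|v(k)|$. Wires computed from $v$ alone are bounded by $V$. By Lemma 5(a), the registers are bounded by $\frac78S+\frac18V$. Every other wire is computed without cycles from $v$ and the registers. Therefore

$$S\le\max\{V,\ \tfrac78S+\tfrac18V\},$$

and so $S=V$. Rescale so that $S=1$. Another limit of time shifts gives a tight run.

By Lemmas 3–5, at early times the registers carry words, (2.6) holds, and $\xi(j)\in\mathscr K$. So $\mathscr K$ contains arbitrarily long orbit segments. By compactness it contains an infinite orbit.

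*Step 4. Restriction* (a). Suppose that $A=I-C-G$ is not a P-matrix. By the characterization in [7], there is $x\ne0$ with $x_n(Ax)_n\le0$ for all $n$. Choose $\Phi_n$ through the points $(0,0)$ and $(x_n,-(Ax)_n)$. Then $x$ is a nonzero constant run. By Step 3 it can be rescaled to a constant tight run, contrary to Lemma 3. This proves (a).

*Step 5. Restriction* (b). Before each delay insert a one-input mean that only this delay reads, and move any minus sign into that mean. Absolute convergence is unaffected, because $\mathscr J$ contains the identity and is closed under composition. Let $C,G$ now refer to this circuit, and let $T$ be its step map.

Number the delay outputs first. Let $U_{nj}=1$ if delay $n$ reads wire $j$, and $U_{nj}=0$ otherwise. Then $U$ is strictly upper triangular, so $A=I-U$ is a nonsingular M-matrix. Let $E_1$ be the coordinate projection onto the inserted means and the splicer relays. Put

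$$M_1=I-C,\quad N_1=U-C,\quad M_2=A,\quad N_2=0,\quad E_2=I-E_1.$$

The column of $C$ for an inserted mean is zero. The column for a splicer relay has a single entry $-1$, in the position where $G$ has $+1$. Hence $N_1E_1=G=GE_1$. Since $T_2=0$, we have $x^k=E_1x^k$ and $x^{k+1}=E_1T(x^k)$ for $k\ge1$. Also $T(E_1x)=T(x)$ for all $x$. This multisplitting is therefore absolutely convergent exactly when the circuit is. ∎

REMARK 1. For absolutely convergent data, Lemma 2 gives a $K$ such that $\|x^K-x^*\|_\infty\le\frac12\|x^0-x^*\|_\infty$ for all $\Phi$ and $x^0$. No computable function of the data bounds the least such $K$. Indeed, for fixed $K$ the inequality involves only finitely many points on each graph $\Phi_n$. It can be decided by enumerating their orderings and solving linear inequalities. A computable bound would thus contradict Theorem 1.

REMARK 2. Time invariance of $\Phi$ is essential to the construction. The splicer is bounded by its inputs because the same $\varphi$ acts at two times. Likewise, a test made in one slot constrains a gate in the other slots.

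REMARK 3. Theorem 1 has three limits. The number of nonlinear components is part of the input. The splittings are not required to be weakly regular. For continuous $\Phi$, the theorem concerns the uniform estimate (2.1), and not convergence at a rate that may depend on $\Phi$. We do not settle the corresponding restricted problems.

## 3. LUR'E SYSTEMS AND ASYNCHRONOUS ITERATION

### 3.1. Lur'e Systems

**THEOREM 6.** *No algorithm decides, from rational matrices $F,B,H$ of arbitrary compatible sizes, whether all solutions of*

$$\eta^{t+1}=F\eta^t+BJ(H\eta^t)$$

*tend to zero for every diagonal $J$ with components in $\mathscr J$. This holds even if $F$ is nilpotent.*

*Proof.* Given (2.3), consider

$$w_n(t)=J_n\Big(\sum_{j<n}C_{nj}w_j(t-n+j)+\sum_jG_{nj}w_j(t-N-n+j)\Big).$$

All lags lie between $1$ and $2N-1$. With the last $2N-1$ vectors $w$ as its state, this system has the required form, and $F$ is a shift. For each residue $r$ modulo $N$, the numbers $x_n^k=w_n(Nk+n+r)$ satisfy (2.3). The system thus consists of $N$ independent copies of (2.3), and Theorem 1(a) applies. ∎

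### 3.2. Asynchronous Iteration

We return to triangular $M_l$ with any positive diagonal. Consider Su's scheme, with one application of $T_l$ per update and with the varying weights of [16, Remark 3]:

$$x^{k+1}=x^k+\sum_{l\in S_k}E_{k,l}\big(T_l(z^{k,l})-x^k\big),\qquad (z^{k,l})_n=(x^{k-d_{k,l,n}})_n.\tag{3.1}$$

An execution is *admissible* if it satisfies the following conditions.

- It starts from finitely many arbitrary vectors $x^{-r},\dots,x^0$.
- Every $l$ belongs to infinitely many $S_k$, $0\le d_{k,l,n}\le k+r$, and $k-d_{k,l,n}\to\infty$.
- Each $E_{k,l}\ge0$ has the same zero pattern as $E_l$, the nonzero entries are bounded away from zero, and $\sum_{l\in S_k}E_{k,l}\le I$.

Call (3.1) absolutely convergent if every admissible execution converges to $x^*$, for all $\Phi\in\mathscr M$, all $b$, and every solution $x^*$.

An *obstruction* consists of vectors $\alpha\le0\le\beta$, not both zero, together with the following data. For each of the $2N$ indices $i=(n,\pm)$ there are an $l=l(i)$ with $(E_l)_{nn}>0$ and vectors $z^i,y^i,p^i$ such that

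$$\alpha\le z^i\le\beta,\qquad M_ly^i+p^i=N_lz^i,\qquad y_n^{(n,+)}\ge\beta_n,\qquad y_n^{(n,-)}\le\alpha_n.\tag{3.2}$$

In addition, for each $j$ the points $(y_j^i,p_j^i)$, together with $(0,0)$, must form a chain in the componentwise order of $\mathscr R^2$.

**THEOREM 7.** *The iteration* (3.1) *is absolutely convergent if and only if there is no obstruction. For rational data this can be decided by finitely many linear programs.*

The proof combines invariant boxes [1, 5], a fixed point argument familiar from small-gain theory [6], and interpolation of a nonlinearity through finitely many points, as in [15].

*Proof.* Normalize so that $x^*=b=0$. A finite chain lies on a maximal monotone graph. The chain condition therefore says that $y^i=T_{l(i)}(z^i)$ for all $i$, with one common $\Phi$.

Suppose that an obstruction exists. Use this $\Phi$, and take the $z^i$ as starting vectors. By reading $z^{(n,+)}$ and writing with weight one, we put a value at least $\beta_n$ into component $n$. A second write, from $z^{(n,-)}$ with a suitable weight, then produces any prescribed value in $[\alpha_n,\beta_n]$; we omit it if that value is already present.

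In finitely many steps we thus reproduce every coordinate of every $z^i$. Add one step for each $l$, and repeat this round forever, always reading values produced in the preceding round. The execution is admissible and does not tend to zero.

Now suppose that there is no obstruction. Represent a box by $w=(\beta,-\alpha)\ge0$. For fixed $\Phi$ define

$$\Psi(w)_{(n,\pm)}=\max\{\pm(T_l(z))_n\mid\alpha\le z\le\beta,\ (E_l)_{nn}>0\}.$$

The map $\Psi$ is continuous and nonnegative. Let $\mathbf 1$ be the vector of ones. There is an $\varepsilon>0$ such that

$$\Psi(w)+\varepsilon\|w\|_1\mathbf 1\not\ge w\qquad\text{for all }w\ge0,\ w\ne0.\tag{3.3}$$

Otherwise, scale the corresponding data to $\|w\|_1=1$ and let $\varepsilon\to0$. The vectors $z^i,y^i,p^i$ stay bounded, since the $T_l$ have a Lipschitz constant independent of $\Phi$. The chain condition is closed, so a limit would be an obstruction.

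For $R>0$, apply Brouwer's theorem on the simplex $\|w\|_1=R$ to the normalization of $\Psi(w)+\varepsilon R\mathbf 1$. We obtain

$$\Psi(w)+\varepsilon R\mathbf 1=\lambda w,$$

where $0<\lambda<1$ by (3.3). Hence $w\ge\varepsilon R\mathbf 1$ and $\Psi(w)\le w$. For large $R$ this box contains the starting vectors, and so it contains all the iterates.

Now put $\beta_n=\max\{0,\limsup x_n^k\}$ and $\alpha_n=\min\{0,\liminf x_n^k\}$, and let $w$ represent this box. For any $\gamma>0$, all values written to component $n$ are eventually at most $\Psi(w)_{(n,+)}+\gamma$. That component is updated infinitely often with weights bounded below, so $\beta_n\le\Psi(w)_{(n,+)}$. The same argument applies to $-\alpha_n$. Thus $w\le\Psi(w)$, and (3.3) gives $w=0$.

Finally, fix the indices $l(i)$ and the order of each chain. The conditions for an obstruction with $\sum_n(\beta_n-\alpha_n)=1$ are then linear. ∎

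**THEOREM 8.** *For rational data, absolute convergence of* (3.1) *is coNP-complete. It remains so when $L=1$ and $A=M_1-N_1$ is a regular splitting of a nonsingular M-matrix with $M_1$ unit lower triangular.*

*Proof.* The indices and orderings of an obstruction form a certificate that can be checked by linear programming. So the problem is in coNP.

Take a 3-SAT formula in which every variable occurs. We describe $y=T_1(z)$. There is a hub component $o$. Each variable $i$ has a component $s_i$ with $y_{s_i}=J(z_o)$. Each occurrence of that variable has its own leaf $t$ with $y_t=J(z_{s_i})$. A gate $w=Q(u,u')$, with a private relay $g$, is defined by

$$y_g=\varphi(y_u+y_{u'}),\qquad y_w=J\big(\tfrac12(y_g-y_u)+\tfrac12z_u\big).$$

The second input may be absent, and we then write $Q(u,0)$. As before, every component has its own function in $\mathscr J$.

Represent a negated occurrence by its leaf $t$, and an unnegated occurrence by $Q(t,0)$. A clause whose occurrences are represented by $u_1,u_2,u_3$ becomes

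$$Q\big(u_1,Q(u_2,Q(u_3,0))\big).$$

Finally, $y_o$ is $J$ applied to the average of the new values of the clause outputs.

In the order of evaluation, $M_1$ is unit lower triangular and $N_1\ge0$. If $M_1y=r\ge0$, then $y_w=\frac12(y_{u'}+r_g)+r_w$ at each gate, and induction gives $y\ge0$. So the splitting is regular.

In $A$ the two contributions of $u$ to row $w$ cancel, and $A$ is irreducible with nonpositive off-diagonal entries. Let $\nu$ equal 2 on the relays and 1 elsewhere. Then $A\nu\ge0$, with strict inequality at the relay of each $Q(u,0)$. Hence $A$ is a nonsingular M-matrix.

Suppose that an obstruction exists, and put $a_n=\max\{\beta_n,-\alpha_n\}$. The number $y_g-y_u$ lies between $-y_u$ and $y_{u'}$. By induction in the order of evaluation, every component other than a relay satisfies $|y_n|\le a_o$ on the box, and hence $a_n\le a_o$. Old relay values are never used, so $a_o=0$ would make the whole box zero. After scaling and a change of sign, we may therefore assume that $a_o=1$ and that $y_o=1$ for some $z$ in the box.

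Every clause output then equals $1$. A gate can output $1$ only if $y_{u'}=1$ or $y_u=-1$. So in each clause some $u_j$ has new value $-1$. If $u_j$ represents a negated occurrence of variable $i$, this forces $z_{s_i}=-1$. If it represents an unnegated occurrence, it forces $z_{s_i}=1$. The formula is thus satisfied by making variable $i$ true exactly when $z_{s_i}=1$.

Conversely, take a satisfying assignment and select one true literal in each clause. Put $\varphi=0$ in every gate $Q(u,0)$, and in each clause gate whose first input represents the selected literal. Let all other functions be the identity. Then $T_1$ is linear, and each gate outputs

$$\tfrac12z_u-\tfrac12y_u\qquad\text{or}\qquad\tfrac12z_u+\tfrac12y_{u'}.$$

Take the box that is $\{0\}$ on the relays and $[-1,1]$ elsewhere. Each old value $z_u$ above is used by one gate only. By induction, every nonrelay component other than the hub can be given the new value $1$ by a suitable $z$ in the box.

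If the $z_{s_i}=\pm1$ encode the assignment, all clause outputs can be made $1$ simultaneously, and then $y_o=1$. Replacing $z$ by $-z$ gives the values $-1$, and $z=0$ serves for the relays. This is an obstruction. Hence absolute convergence holds exactly when the formula is unsatisfiable. ∎

## REFERENCES

1. D. P. Bertsekas, Distributed asynchronous computation of fixed points, *Math. Programming* 27:107–120 (1983).
2. V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.* 62:442–462 (2001).
3. V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.* 41:135–140 (2000).
4. R. Bru, L. Elsner, and M. Neumann, Models of parallel chaotic iteration methods, *Linear Algebra Appl.* 103:175–192 (1988).
5. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2:199–222 (1969).
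6. S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, An ISS small gain theorem for general networks, *Math. Control Signals Systems* 19:93–122 (2007).
7. M. Fiedler and V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, *Czechoslovak Math. J.* 12:382–400 (1962).
8. A. Frommer, Parallel nonlinear multisplitting methods, *Numer. Math.* 56:269–282 (1989).
9. W. P. Heath, J. Carrasco, and M. de la Sen, Second-order counterexamples to the discrete-time Kalman conjecture, *Automatica* 60:140–144 (2015).
10. V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, *Automat. Remote Control* 51:754–759 (1990).
11. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6:630–640 (1985).
12. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic, 1970.
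13. R. P. O'Shea and M. I. Younis, A frequency-time domain stability criterion for sampled-data systems, *IEEE Trans. Automat. Control* 12:719–724 (1967).
14. J. Park, Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity, arXiv:2308.09997 (2023).
15. P. Seiler and J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, *IEEE Control Systems Lett.* 5:1291–1296 (2021).
16. Y. Su, Generalized multisplitting asynchronous iteration, *Linear Algebra Appl.* 235:77–92 (1996).
17. R. E. White, Parallel algorithms for nonlinear problems, *SIAM J. Algebraic Discrete Methods* 7:137–149 (1986).
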